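# Observation Thresholds for Open-Loop ε-Nash Equilibria of Scalar Linear-Quadratic Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar, possibly indefinite, linear-quadratic mean field game of Cong and Shi, whose diffusion coefficient is $Cx+Du+g$. We assume constant coefficients, solvable limiting Riccati equations, uniform convexity and nontrivial interaction. Decentralized strategies then have Nash error $O(1/N)$. We determine how many other agents' states each agent must watch to do better. Let $\epsilon_N(d)$ be the infimum of the open-loop Nash error over piecewise constant feedback strategies, with exact observations, on graphs of in- and out-degree at most $d$. With control-dependent noise, $\epsilon_N(1)=0$ for large $N$. With state-dependent noise and $D=0$, under conditions on the initial law and on the drift where the noise vanishes, $\epsilon_N(d)\asymp N^{-1}\min\{1,(\log N)/d\}$ for $1\le d\le N^{1/10}$. With nonzero additive noise, $\epsilon_N(d)\asymp (N-1-d)/N^2$. The lower bounds allow arbitrary nonlinear, history-dependent signalling.

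## 1 Introduction

Mean field games, introduced by Lasry and Lions [15] and by Huang, Malhamé and Caines [10], provide approximate equilibria in which no agent observes any other. The quality of the approximation is measured by the largest gain $\epsilon$ from a unilateral deviation.

For linear-quadratic (LQ) models, the fixed-point approach starts from a representative agent, while the direct approach starts from the $N$-player game. Huang and Zhou [12] compare the two. Cong and Shi [8] apply the direct approach to a model with state- and control-dependent noise and an indefinite control weight, and obtain $\epsilon=O(N^{-1/2})$. Common noise is treated in [9]. The best general rate we know against fully informed deviations is $O(1/N)$, proved by Huang and Yang [11] for controlled diffusions in a closed-loop setting. When deviations are also decentralized, exact equilibria are available [19].

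Graphs and communication have entered the theory in other roles. In [7, 14] the graph determines who interacts with whom. In [2, 3] explicit communication channels are provided. Here all agents interact, the graph only determines whose *state* an agent can see, and there is no separate channel.

We ask how much observation is needed to improve the rate $1/N$. Under the assumptions of Section 2, the three terms of the diffusion coefficient in [8] give three different answers.

| Noise | Least open-loop error at degree $d$ | Degree for error $o(1/N)$ |
|---|---|---|
| $D\ne0$ | infimum $0$ for $d\ge1$ | $d=1$ suffices |
| $D=0$, $C\neq0$, (A4) | $\asymp \frac1N\min\{1,\frac{\log N}{d}\}$ for $1\le d\le N^{1/10}$ | if and only if $d/\log N\to\infty$ |
| $C=D=0$, $g\ne0$ | $\asymp \frac{N-1-d}{N^2}$ | if and only if $d/N\to1$ |

The contributions are as follows.

- We construct strategies achieving these bounds (Theorem 3.1). If $D\ne0$, a state path always reveals enough of the control to carry a message. If $D=0$ and $C\neq 0$, it does so when the state crosses $-g/C$. These isolated crossings are enough to run a gossip protocol.
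- We prove matching lower bounds for every graph of the given degree (Theorems 4.1 and 4.2). The logarithmic bound is the main result. One crossing can carry unlimited information, so the proof combines an entropy estimate away from crossings with a percolation estimate at crossings.
- We transfer the bounds to opponents who react to a deviation, within a class of stable strategies (Proposition 4.1). This costs an additive $O(N^{-2})$, and three neighbours replace one in the first row.

Signalling through controls goes back to Witsenhausen [20]. Hiding messages in the low-order digits of an observed control is an idea of Bismut [5] and Sandell and Athans [18]. The first row of the table is a short application of it. Logarithmic thresholds for time-ordered paths are known in random temporal graphs [6]. We also borrow tree-graph counting [1], the idea of disagreement percolation [4], and generalized de Bruijn graphs [13].

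Section 2 states the problem, Section 3 designs the strategies, and Section 4 proves the lower bounds. Section 5 gives examples and Section 6 concludes.

Throughout, $a^{(N)}=N^{-1}\sum_i a_i$ and $\|w\|^2=\mathbb E\int_0^Tw^2dt$. Constants in $\lesssim$ and $\asymp$, and the positive constants $c$, depend only on the coefficients, $T$ and the initial law. All results assume that $N$ exceeds a threshold depending on the same data.

## 2 Problem formulation

Agent $i\in\{1,\dots,N\}$ has the scalar state and cost

$$dx_i=(Ax_i+Bu_i+f)\,dt+(Cx_i+Du_i+g)\,dW_i,\qquad x_i(0)=\xi_i,$$

$$J_i(u)=\frac12\mathbb E\Big\{\int_0^T\!\big[Q(x_i-\Gamma x^{(N)}-\eta)^2+Ru_i^2\big]dt+H\big(x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0\big)^2\Big\}.$$

All coefficients are constants. We work on the canonical space of $(\xi_i,W_i)_{i\le N}$ with its augmented filtration $(\mathcal F_t)$, and put $\mathscr U=L^2_{\mathcal F}(0,T;\mathbb R)$. The *Nash error* of $u\in\mathscr U^N$ is

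$$\epsilon(u)=\max_i\sup_{w\in\mathscr U}\big[J_i(u)-J_i(u_i+w,u_{-i})\big].$$

As in Problem (P) of [8], the deviator has full information and the other control processes stay fixed.

An *observation graph* specifies whom each agent watches. It has *degree at most $d$* if every agent watches at most $d$ others and is watched by at most $d$ others.

A *feedback profile* on the graph uses an arbitrary finite deterministic time grid $(t_n)$. On $[t_n,t_{n+1})$ the control $u_i$ is constant. Its value is any Borel function of the state paths on $[0,t_n]$ of agent $i$ and of the agents it watches. We require $u\in\mathscr U^N$.

**Problem.** Determine $\epsilon_N(d)$, the infimum of $\epsilon(u)$ over all graphs of degree at most $d$ and all feedback profiles on them.

We recall the Riccati system of [8], allowing $N=\infty$ with $1/\infty=0$. Put $S_N=P_N+K_N/N$ and

$$\alpha_N=R+D^2S_N,\quad \beta_N=BP_N+CDS_N,\quad \gamma_N=BK_N,\quad \delta_N=B\phi_N+gDS_N.$$

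The system is

$$\begin{aligned}
&\dot P_N+2AP_N+C^2S_N-\beta_N^2/\alpha_N+(1-\Gamma/N)Q=0,\\
&\dot K_N+2AK_N-\gamma_N(2\beta_N+\gamma_N)/\alpha_N-(1-\Gamma/N)Q\Gamma=0,\\
&\dot\phi_N+A\phi_N+f(P_N+K_N)+gCS_N-(\beta_N+\gamma_N)\delta_N/\alpha_N-(1-\Gamma/N)Q\eta=0,\\
&(P_N,K_N,\phi_N)(T)=(1-\Gamma_0/N)H\,(1,-\Gamma_0,-\eta_0).
\end{aligned}\tag{2.1}$$

The associated decentralized feedback and mean are

$$U_N(t,x)=-\frac{\beta_Nx+\gamma_N\bar x_N+\delta_N}{\alpha_N},\qquad \dot{\bar x}_N=A\bar x_N+BU_N(t,\bar x_N)+f,\quad \bar x_N(0)=\mathbb E\xi_1 .$$

The following assumptions are always in force.

**(A1)** The $\xi_i$ are i.i.d. and square integrable. The $W_i$ are independent Brownian motions, independent of the $\xi_i$.

**(A2)** For $N=\infty$, system (2.1) has a solution on $[0,T]$ with $\alpha_\infty>0$.

**(A3)** The function $\gamma_\infty$ is not identically zero. In particular, $B\neq0$.

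Assumption (A2) permits $R<0$ when $D\ne0$. The next assumption is used only when $D=0$ and $C\ne0$. Let

$$b_N(t)=f-Ag/C+BU_N(t,-g/C)$$

be the drift at the point where the noise vanishes.

**(A4)** The variable $\xi_1$ has a finite fourth moment and a bounded, continuous, everywhere positive density. Moreover, $b_\infty$ has no zero on $[0,T]$.

By (A2) and continuous dependence on $1/N$, system (2.1) is solvable for large $N$, and its solution converges in $C^1$ to the limiting one. Hence $\alpha_N\ge c$. We drop the subscript from $U_N,\bar x_N,b_N$, and write

$$a=A-B\beta_N/\alpha_N,\qquad \kappa=\gamma_N/\alpha_N.$$

## 3 Design of strategies on observation graphs

For $u\in\mathscr U^N$ define

$$z=x^{(N)}-\bar x,\qquad v_i=u_i-U(t,x_i),\qquad r_i=v_i+\kappa z .$$

The centralized equilibrium of [8] is given by $r_i=0$ for all $i$. The first lemma shows that these residuals measure the Nash error, uniformly in $N$.

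**Lemma 3.1.** *For every $u\in\mathscr U^N$, $\ \epsilon(u)\asymp\max_i\|r_i\|^2$.*

*Proof.* The cost is quadratic in $u_i$, so

$$J_i(u_i+w,u_{-i})=J_i(u)+\langle G_i,w\rangle+\tfrac12 \mathcal Q_N(w),\tag{3.1}$$

$$\mathcal Q_N(w)=\mathbb E\int_0^T\!\big[Q(1-\Gamma/N)^2\tilde x^2+Rw^2\big]dt+H(1-\Gamma_0/N)^2\,\mathbb E\tilde x(T)^2 .$$

Here $d\tilde x=(A\tilde x+Bw)dt+(C\tilde x+Dw)dW_i$ and $\tilde x(0)=0$. Itô's formula for $P_\infty\tilde x^2$ gives

$$\mathcal Q_\infty(w)=\mathbb E\int_0^T\alpha_\infty(w+\beta_\infty\tilde x/\alpha_\infty)^2dt .$$

By Gronwall's inequality, $w\mapsto w+\beta_\infty\tilde x/\alpha_\infty$ is bounded with bounded inverse. Also $|\mathcal Q_N(w)-\mathcal Q_\infty(w)|\lesssim\|w\|^2/N$. Thus $\mathcal Q_N(w)\asymp\|w\|^2$ and $\epsilon(u)\asymp\max_i\|G_i\|^2$.

By Itô duality, as in [8, Theorem 3.1], $G_i=Bp_i+Dq_i^i+Ru_i$, where

$$dp_i=-\big[Ap_i+Cq_i^i+(1-\Gamma/N)Q(x_i-\Gamma x^{(N)}-\eta)\big]dt+\sum_jq_i^jdW_j$$

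and $p_i(T)=(1-\Gamma_0/N)H(x_i(T)-\Gamma_0x^{(N)}(T)-\eta_0)$.

Set $Y_i=p_i-P_Nx_i-K_Nx^{(N)}-\phi_N$ and $Z_i^i=q_i^i-S_N(Cx_i+Du_i+g)$. Then (2.1) gives

$$G_i=\alpha_Nr_i+BY_i+DZ_i^i,$$

$$dY_i=-\big[AY_i+CZ_i^i+\beta_Nr_i+\gamma_Nr^{(N)}\big]dt+\sum_jZ_i^jdW_j,\qquad Y_i(T)=0 .$$

The standard BSDE estimate yields $\|G_i\|\lesssim\|r_i\|+\|r^{(N)}\|$.

Conversely, substitute $r_i=(G_i-BY_i-DZ_i^i)/\alpha_N$ in all $N$ equations. Averaging is a contraction on $\mathbb R^N$, so the resulting system has a Lipschitz constant independent of $N$. The BSDE estimate gives $\sum_i\|r_i\|^2\lesssim\sum_i\|G_i\|^2$, and therefore $\|r^{(N)}\|\lesssim\max_i\|G_i\|$. Applying it to the $i$th equation alone, with $r^{(N)}$ as an input, gives $\|r_i\|\lesssim\|G_i\|+\|r^{(N)}\|$. ∎

Let $\hat x_i$ be the state under the feedback $U$. These processes are i.i.d. with mean $\bar x$. Put

$$z_S=\frac1N\sum_{j\in S}(x_j-\bar x),\qquad V_p(t)=\max_i\mathbb E\int_0^t|v_i|^pds .$$

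Let $p\in\{2,4\}$ and $\xi_1\in L^p$. The linear equation for $x_i-\hat x_i$ and the independence of the $\hat x_j$ give

$$\mathbb E\sup_{s\le t}|x_i(s)-\hat x_i(s)|^p\lesssim V_p(t),\qquad \mathbb E|z_S(t)|^p\lesssim\frac{|S|^{p/2}}{N^p}+\frac{|S|^p}{N^p}V_p(t).\tag{3.2}$$

We also have

$$dz=(az+Bv^{(N)})\,dt+\frac1N\sum_j(Cx_j+Du_j+g)\,dW_j.\tag{3.3}$$

All our strategies use a grid $t_n=nh$ with $h\le N^{-8}$ and have the form

$$u_i(t)=U(t_n,x_i(t_n))-\kappa(t_n)z_i^n+e_i^n,\qquad t\in[t_n,t_{n+1}),\quad |e_i^n|\lesssim h.\tag{3.4}$$

Here $z_i^n$ is an estimate of $z(t_n)$, and $e_i^n$ carries a message.

**Lemma 3.2.** *Let $p\in\{2,4\}$ and $\xi_1\in L^p$. Suppose that $|z_i^n|\le|z_S(s)|$ for some deterministic $S$ and $s\le t_n$, which may depend on $i,n$. Then (3.4) satisfies $V_p(T)\lesssim N^{-p/2}$ and*

$$\epsilon(u)\lesssim h+\max_i\sum_nh\,\mathbb E|z(t_n)-z_i^n|^2.\tag{3.5}$$

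*Proof.* Induction over the grid shows that $V_p(T)$ is finite. By (3.2), $\mathbb E|v_i(t)|^p\lesssim1+V_p(t)$. Gronwall's inequality then bounds the $p$th moments of states and controls uniformly. Consequently $\mathbb E|x_i(t)-x_i(s)|^p\lesssim|t-s|^{p/2}$.

Inserting this in (3.4) gives $\mathbb E|v_i(t)|^p\lesssim h^{p/2}+N^{-p/2}+V_p(t)$, and Gronwall's inequality proves the first claim. Finally, $r_i(t)$ differs from $\kappa(t_n)(z(t_n)-z_i^n)$ by $O(\sqrt h)$ in $L^2(\Omega)$. Apply Lemma 3.1. ∎

The choice $z_i^n=e_i^n=0$ gives $\epsilon_N(0)\lesssim1/N$.

When $D=0$ and $C\ne0$, put $y_i=x_i+g/C$ and $\hat y_i=\hat x_i+g/C$. Then

$$dy_i=(ay_i+b+Bv_i)\,dt+Cy_i\,dW_i,\tag{3.6}$$

and $\hat y_i$ solves the same equation with $v_i=0$.

**Lemma 3.3.** *Let $D=0$, $C\neq0$ and assume (A4). For $0\le s\le t\le T$ and $\lambda\ge0$,*

$$\mathbb P\Big(\min_{[s,t]}|\hat y_i|\le\lambda\Big)\lesssim t-s+\lambda,\qquad \mathbb P\big(\hat y_i(s)\hat y_i(t)<0\big)\gtrsim t-s .$$

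*Proof.* We have $\hat y_i(t)=\Phi_i(t)(y_i(0)+I_i(t))$, where

$$\Phi_i(t)=\exp\Big(\int_0^t(a-C^2/2)\,ds+CW_i(t)\Big),\qquad I_i(t)=\int_0^t\Phi_i^{-1}b\,ds .$$

The first event implies $|y_i(0)+I_i(s)|\le(\lambda+(t-s)\max|b|)\sup\Phi_i^{-1}$. Condition on $W_i$ and use the bounded density.

The second event says that $-y_i(0)$ lies between $I_i(s)$ and $I_i(t)$. On $\{\sup|W_i|\le1\}$, this interval has length at least $c(t-s)$ and lies in a fixed compact set. The density is bounded below on that set. ∎

**Theorem 3.1.**

*(i) If $D\ne0$, then $\epsilon_N(1)=0$.*

*(ii) If $D=0$, $C\ne0$ and (A4) holds, then $\epsilon_N(d)\lesssim N^{-1}\min\{1,(\log N)/d\}$ for $1\le d\le N^{1/10}$.*

*(iii) In all cases, $\epsilon_N(d)\lesssim(N-1-d)/N^2$ for $0\le d\le N-1$.*

*Proof.* We begin with (iii). Let agent $i$ watch its $d$ predecessors modulo $N$. Take $e_i^n=0$ and $z_i^n=z_S(t_n)$, where $S=\{i-d,\dots,i\}$. With $m=N-1-d$, Lemma 3.2 and (3.2) give $\epsilon(u)\lesssim h+m/N^2+m^2/N^3$. Let $h\to0$.

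For (i) and (ii), each agent keeps a table of the samples $x_j(t_l)$ that it knows. Fix a Borel isomorphism $\iota$ from the space of tables onto $[0,1)$. For a table $\mathfrak m$, set

$$[w]_{\mathfrak m}=\operatorname{sgn}(w)\,h\big(\lfloor|w|/h\rfloor+\iota(\mathfrak m)\big),\qquad\operatorname{sgn}(0)=1 .$$

This number is within $h$ of $w$, and its absolute value determines $\mathfrak m$.

*Proof of (i).* Let agent $i$ watch $i-1$ modulo $N$. At $t_n$, it chooses $e_i^n$ so as to change its volatility $w=Cx_i+Du_i+g$ to $[w]_{\mathfrak m}$, where $\mathfrak m$ is its table. Thus $|e_i^n|\le h/|D|$. By the law of the iterated logarithm, almost surely

$$\limsup_{s\downarrow0}\frac{|x_i(t_n+s)-x_i(t_n)|}{\sqrt{2s\log\log(1/s)}}=\big|[w]_{\mathfrak m}\big| .$$

Its watcher therefore knows $\mathfrak m$ at $t_{n+1}$, and every sample reaches everyone within $N$ steps. Take $z_i^n=z(t_{n-N})$ for $n\ge N$, and $z_i^n=0$ otherwise. Then (3.5) gives $\epsilon(u)\lesssim Nh$. Let $h\to0$.

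*Proof of (ii).* Since $\epsilon_N(0)\lesssim 1/N$, we may assume $d\ge\log N$.

*The channel.* On a grid interval, $dy_i=(Ay_i+\mu)dt+Cy_idW_i$, where $\mu=Bu_i+f-Ag/C$ is constant. By variation of constants, the right derivative of $y_i$ at any zero equals $\mu$. The agent chooses $e_i^n$ so as to change $\mu$ to $[\mu]_{\mathfrak m}$. If $y_i$ has a zero in $[t_n,t_{n+1})$, its watchers read its table by time $t_{n+1}$.

For use in Proposition 4.1, we add a safeguard. An agent accepts a sample only if it observes it directly, or if two distinct watched agents have reported the same value.

*The graph.* Let $m=\lfloor d/18\rfloor$. Partition the agents into $M$ groups of sizes between $3m$ and $6m$, indexed by $\mathbb Z_M$. Split each group into three teams of at least $m$ agents. Group $q$ is watched by the groups $q$, $2q$ and $2q+1$.

Every residue occurs twice among $0,\dots,2M-1$, so the degree is at most $18m\le d$. In $l$ steps, group $q$ reaches the groups $2^lq+\{0,\dots,2^l-1\}$. Hence any two groups are joined by a path of distinct groups with at most $\lceil\log_2N\rceil$ steps.

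*The estimate.* Call the multiples of $T/m$ block times, and choose $h$ dividing $T/m$. Let $\tau=\lceil L\log N\rceil T/m$, with a constant $L$ fixed below. For $t_n\ge\tau$, let $s_n$ be the last block time not exceeding $t_n-\tau$. If agent $i$ knows all the $x_j(s_n)$, let $z_i^n$ be $z(s_n)$ truncated to $[-N^{-1/3},N^{-1/3}]$. In all other cases let $z_i^n=0$.

*Delivery.* We claim that, outside an event of probability $O(N^{-6})$, every sample taken at a block time $s\le T-\tau$ reaches everyone by time $s+\tau$.

Put $\lambda=N^{-1/5}$. We have $y_j-\hat y_j=\Phi_j\int_0^\cdot\Phi_j^{-1}Bv_j\,ds$. Here $v_j$ is the sum of a process bounded by $O(N^{-1/3})$ and a process of norm $O(\sqrt h)$. All moments of $\sup\Phi_j^{\pm1}$ are bounded. By Markov's inequality, outside an event of probability $O(N^{-6})$,

$$\sup_t|y_j-\hat y_j|\le\lambda\quad\text{for all }j.\tag{3.7}$$

Say that $j$ *crosses* on $[s,t]$ if $\hat y_j(s)$ and $\hat y_j(t)$ have opposite signs and absolute values above $\lambda$. On (3.7), $y_j$ then has a zero in $(s,t)$. Since $\lambda m\to0$, Lemma 3.3 shows that $j$ crosses with probability at least $c(t-s)$ whenever $s<t$ are block times.

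Suppose a whole group knows a sample at a block time $s$. Wait until each of its teams has had a member cross between $s$ and a later block time. All groups watching it then know the sample. If the wait passes the horizon, stop it there. By independence of the $\hat y_j$, the wait exceeds $k$ blocks with probability at most $3e^{-ck}$.

Along a path of distinct groups, this bound holds conditionally on the earlier waits. An exponential Markov inequality shows that, for large $L$, the total wait exceeds $L\log N$ blocks with probability at most $N^{-9}$. A union bound over pairs of groups and starting times proves the claim.

*The error.* Lemma 3.2 and (3.2) give $\mathbb Ez(t)^4\lesssim N^{-2}$. By (3.3), $\mathbb E|z(t_n)-z(s_n)|^2\lesssim\tau/N$. Truncation adds a mean square error of at most $N^{2/3}\mathbb Ez(s_n)^4\lesssim N^{-4/3}$, and failed delivery adds $O(N^{-4})$. The times $t_n<\tau$ contribute $O(\tau/N)$ to (3.5). Since $\tau\asymp(\log N)/d\geq N^{-1/10}$, we conclude that $\epsilon(u)\lesssim\tau/N$. ∎

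## 4 Lower bounds for ε-Nash equilibria

We use three standard facts. Here $\operatorname{Ent}$ denotes relative entropy.

**(E1)** If $W$ is a multidimensional Brownian motion and $\vartheta$ is progressively measurable, then the law of $W+\int_0^\cdot\vartheta\,dt$ has entropy at most $\frac12\mathbb E\int|\vartheta|^2dt$ relative to Wiener measure. This goes back to Föllmer; see [16, Proposition 1].

**(E2)** For probability measures $\mu,\nu$ and an event $E$, $\ \mu(E)\log(1/\nu(E))\le\operatorname{Ent}(\mu|\nu)+\log2$.

**(E3)** Let $\nu$ be a product probability measure on $N$ Polish factors. Two Borel sets of $\nu$-measure at least $e^{-\ell}$ contain points that differ in at most $\sqrt{2N\ell}$ coordinates (Marton [17]).

By (A3), we can fix a compact interval $\mathcal T\subset(0,T)$ of positive length on which $|\kappa|\ge c$.

If $\epsilon(u)\le1/N$, then Lemma 3.1, (3.2) and $v_i=r_i-\kappa z$ give $V_2(t)\lesssim N^{-1}+\int_0^tV_2\,ds$. Hence

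$$\|v_i\|^2+\mathbb E\sup_t|x_i-\hat x_i|^2+\sup_t\mathbb Ez(t)^2\lesssim1/N.\tag{4.1}$$

**Theorem 4.1.** *If $C=D=0$ and $g\ne0$, then $\epsilon_N(d)\gtrsim(N-1-d)/N^2$.*

*Proof.* Fix a feedback profile and an agent $i$. Let $S$ be the set of other agents that $i$ does not watch, $O$ its complement, and $m=|S|\ge N-1-d$. We may assume $m\ge1$ and $\epsilon:=\epsilon(u)\le1/N$. By Lemma 3.1, there is $t\in\mathcal T$ with $\mathbb Er_i(t)^2\lesssim\epsilon$.

We have

$$dz_S=\Big[\Big(a-\frac mNB\kappa\Big)z_S-\frac mNB\kappa z_O+\frac BN\sum_{j\in S}r_j\Big]dt+\frac gN\sum_{j\in S}dW_j .$$

Let $\Psi(t,s)=\exp\int_s^t(a-mB\kappa/N)$, and put

$$\zeta=\frac gN\sum_{j\in S}\int_0^t\Psi(t,s)\,dW_j(s).$$

This variable is Gaussian, with variance $\asymp m/N^2$. Solve the equation for $z_S$, and use the identity $z_S(t)=(r_i(t)-v_i(t))/\kappa(t)-z_O(t)$. This gives

$$\zeta=F+\frac{r_i(t)}{\kappa(t)}-\frac BN\sum_{j\in S}\int_0^t\Psi(t,s)r_j(s)\,ds ,$$

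where $F$ is a Borel function of $\xi=(\xi_j)_{j\le N}$ and $(x_j)_{j\in O}$. Therefore $\mathbb E(\zeta-F)^2\lesssim\epsilon$.

For $j\in O$ put $\widetilde W_j=W_j+(B/g)\int_0^\cdot v_j\,ds$. Then $d(x_j-\bar x)=a(x_j-\bar x)dt+g\,d\widetilde W_j$, so $F$ is a Borel function of $(\xi,\widetilde W_O)$.

Let $\mu$ be the law of $(\xi,W_S,\widetilde W_O)$ and $\nu$ the law of $(\xi,W_S,W_O)$. By (E1), applied conditionally on $\xi$, and by (4.1), $\operatorname{Ent}(\mu|\nu)\lesssim1$.

For a large constant $L$, the event $E=\{|\zeta-F|\le L\sqrt\epsilon\}$ has $\mu(E)\ge1/2$. Thus $\nu(E)\ge c$ by (E2). Under $\nu$, the variable $\zeta$ is independent of $F$, so $\nu(E)\lesssim N\sqrt{\epsilon/m}$. Hence $\epsilon\gtrsim m/N^2$. ∎

For state-dependent noise, the corresponding change of drift is singular at $y_j=0$. We remove the drift only away from zero, and track separately what passes through zero.

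**Theorem 4.2.** *If $D=0$, $C\ne0$ and (A4) holds, then*

$$\epsilon_N(d)\gtrsim\frac1N\min\Big\{1,\frac{\log N}d\Big\},\qquad1\le d\le N^{1/10}.$$

*Proof.* Let $\tau=\theta\min\{1,(\log N)/d\}$, where $0<\theta<\min\{1,\min\mathcal T\}$ is a small constant. Suppose that a feedback profile of degree at most $d$ has $\epsilon(u)\le\theta\tau/N$. We will find two outcomes in which most agents act identically, although their optimal actions differ.

Constants in Steps 1 and 2 do not depend on $\theta$. After Step 2, $\theta$ is fixed.

*Step 1: most agents track recent noise.* By Lemma 3.1, choose $t\in\mathcal T$ with $N^{-1}\sum_i\mathbb Er_i(t)^2\lesssim\theta\tau/N$. Put $s=t-\tau$ and

$$\zeta=\frac CN\sum_j\hat y_j(s)\big(W_j(t)-W_j(s)\big),\qquad \zeta_i=-\frac{v_i(t)}{\kappa(t)}-z(s).$$

By (3.3),

$$z(t)-z(s)-\zeta=\int_s^t\big[(a-B\kappa)z+Br^{(N)}\big]dt'+\frac CN\sum_j\int_s^t\big(y_j-\hat y_j(s)\big)dW_j .$$

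By (4.1) and Lemma 3.1, the second moment of the right side is $O(\tau^2/N+\tau\epsilon(u)+\tau/N^2)$. For large $N$ this is $O(\theta\tau/N)$. Since $\zeta_i=z(t)-z(s)-r_i(t)/\kappa(t)$, we obtain

$$\frac1N\sum_i\mathbb E(\zeta-\zeta_i)^2\lesssim\frac{\theta\tau}N.\tag{4.2}$$

Given $\mathcal F_s$, the variable $\zeta$ is centered Gaussian with variance $C^2\tau N^{-2}\sum_j\hat y_j(s)^2$. Lemma 3.3 gives $\mathbb P(|\hat y_j(s)|>c)\ge3/4$ for some $c>0$. With probability at least $0.9$, at least half the agents satisfy $|\hat y_j(s)|>c$. On that event the conditional variance is at least $4\sigma^2$, for a deterministic $\sigma\asymp\sqrt{\tau/N}$, and so

$$\mathbb P(\zeta>\sigma\mid\mathcal F_s)=\mathbb P(\zeta<-\sigma\mid\mathcal F_s)\ge0.3 .\tag{4.3}$$

Call $i$ *accurate* if $|\zeta-\zeta_i|<\sigma$. By (4.2), for small $\theta$, at least $3N/4$ agents are accurate with probability at least $0.99$.

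*Step 2: few agents can be reached through zeros.* By Lemma 3.3, there is a constant $L_0$ such that $\hat y_j$ enters $[-2\rho,2\rho]$ during a given interval of length $\rho$ with probability at most $L_0\rho$.

Split $[s,t]$ into $k=\lceil2L_0d\tau\rceil$ slots of length $\rho=\tau/k$. Since $\theta\le d\tau\le\theta\log N$, for small $\theta$ we have

$$L_0\rho d\le\tfrac12,\qquad \rho^{-1}\le(2L_0+\theta^{-1})d,\qquad 8^k\le8N^{1/10}.\tag{4.4}$$

Call $j$ *open* in a slot if $|\hat y_j|\le2\rho$ at some time in it.

Grow a tree $\mathcal R_j$ from the root $j$ by processing the slots in order. In each slot, repeatedly attach any new agent that is open in that slot and watches a member of the tree. Label the new agent with the slot. Labels are then nondecreasing away from the root.

The paths from the root to an ordered pair of vertices consist of a common stem and two branches, each possibly empty. The non-root vertices of these three segments are distinct, so their openness events are independent. From a given vertex there are at most $d^l\binom{k+l-1}{l}$ segments of length $l$ with nondecreasing labels. Therefore

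$$\mathbb E|\mathcal R_j|^2\le\Big(\sum_{l\ge0}\binom{k+l-1}{l}(L_0\rho d)^l\Big)^3=(1-L_0\rho d)^{-3k}\le8N^{1/10}.\tag{4.5}$$

*Step 3: removing the signal away from zero.* On $[s,t]$ define

$$\widetilde W_j=W_j-W_j(s)+\int_s^\cdot\vartheta_j\,dt',\qquad\vartheta_j=\frac{Bv_jy_j}{C\max\{y_j^2,\rho^2\}} .$$

By (4.1) and (4.4),

$$\sum_j\mathbb E\int_s^t\vartheta_j^2\,dt'\lesssim\rho^{-2}\lesssim d^2.\tag{4.6}$$

Put $\mathcal E_j(t')=\exp(C\widetilde W_j(t')-C^2(t'-s)/2)$. By (3.6) and Itô's formula, outside a single null set,

$$\frac{d}{dt'}\Big(\frac{y_j}{\mathcal E_j}\Big)=\frac{ay_j+b+B\big(u_j-U(t',y_j-g/C)\big)(1-y_j^2/\rho^2)^+}{\mathcal E_j}$$

between grid times. This is a pathwise ODE with a locally Lipschitz right side. Uniqueness for it gives the following property.

**(U)** Suppose two outcomes have the same path $\widetilde W_j$ and the same value $y_j(t')$. If $|y_j(t')|>\rho$, or if they have the same value $u_j(t')$, then their paths $y_j$ agree on a right neighbourhood of $t'$.

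*Step 4: choosing two outcomes.* Call $j$ *bad* if $\sup|y_j-\hat y_j|>\rho$. By (4.1), the expected number of bad agents is $O(d^2)$. By Step 1, (4.5) and Markov's inequality, there is an event $\mathcal G$ of probability at least $0.97$ on which:

- at least $3N/4$ agents are accurate;
- $\sum_j|\mathcal R_j|^2\lesssim N^{11/10}$;
- there are $O(d^2)$ bad agents, and the ODE of Step 3 holds for every $j$.

We have $\mathbb P(\mathcal G\mid\mathcal F_s)\ge0.9$ with probability at least $0.7$. The conditional version of (4.6), with a larger constant, holds with probability at least $0.9$, and so does (4.3). Fix a history up to time $s$ for which all three statements hold, and condition on it. After discarding a null set, all state paths on $[0,s]$ are fixed.

The events $\mathcal G\cap\{\zeta>\sigma\}$ and $\mathcal G\cap\{\zeta<-\sigma\}$ each have conditional probability at least $0.2$. Take Borel versions of these events and of $\widetilde W=(\widetilde W_1,\dots,\widetilde W_N)$. The images of the two events under $\widetilde W$ are analytic, hence universally measurable.

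By (E1) and (E2), each image has Wiener measure at least $\exp(-O(d^2))$. Wiener measure is a product over the $N$ agents. By (E3), there are outcomes $\omega,\omega'\in\mathcal G$ with

$$\zeta(\omega)>\sigma,\qquad\zeta(\omega')<-\sigma,$$

whose paths $\widetilde W_j$ differ for only $O(d\sqrt N)$ agents. Let $\Delta$ consist of those agents and of the agents that are bad in $\omega$. Then $|\Delta|\lesssim d\sqrt N$.

*Step 5: tracing disagreements.* If the paths of $x_i$ in $\omega$ and $\omega'$ differ on $[0,t]$, let $T_i\in[s,t)$ be the infimum of the times at which they differ.

Suppose such an agent $i$ is not in $\Delta$. By (U), $|y_i(T_i)|\le\rho$ and the two values of $u_i(T_i)$ differ. Since $i$ is not bad, it is open in $\omega$ in the slot containing $T_i$. Its own paths agree up to $T_i$, so the difference in its controls must come from a watched agent $j$. By continuity of paths, $T_j<T_i$.

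Repeating this argument, we reach an agent of $\Delta$ along strictly decreasing times. Hence every agent whose path differs belongs to $\bigcup_{j\in\Delta}\mathcal R_j(\omega)$.

The value $\zeta_i$ can differ in the two outcomes only if $i$ belongs to this union or watches a member of it. By the Cauchy–Schwarz inequality, the number of such agents is at most

$$(1+d)\sum_{j\in\Delta}|\mathcal R_j(\omega)|\lesssim d\,\big(d\sqrt N\cdot N^{11/10}\big)^{1/2}=d^{3/2}N^{4/5}\le N^{19/20}.$$

At least $N/2$ agents are accurate in both outcomes. For large $N$, one of them has $\zeta_i(\omega)=\zeta_i(\omega')$. But accuracy gives $\zeta_i(\omega)>0>\zeta_i(\omega')$, a contradiction. ∎

Theorems 3.1, 4.1 and 4.2 prove the table in Section 1. Its last column also uses that $\epsilon_N(d)$ is nonincreasing in $d$.

We now let opponents react, so that a deviator may forge messages. Suppose agent $i$ plays $u_i+w$ while the others keep their feedback rules, and denote the resulting states by $x_j'$. Call the profile *$L$-stable* if, for all $i$, $w\in\mathscr U$ and $j\ne i$, the resulting controls lie in $\mathscr U$ and

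$$\sup_t\mathbb Ex_j(t)^2\le L,\qquad\sup_t\mathbb E|x_j'(t)-x_j(t)|^2\le L\big(\|w\|^2/N^2+N^{-4}\big).$$

Let $\epsilon^{\rm cl}(u)$ be the largest gain from such a deviation. Let $\epsilon_N^{\rm cl}(d)$ be its infimum over $L$-stable profiles of degree at most $d$.

**Proposition 4.1.** *Fix a sufficiently large $L$, on which constants and the threshold for $N$ may now depend. If $D\ne0$, then $\epsilon_N^{\rm cl}(3)\lesssim N^{-2}$. Under the hypotheses of Theorem 4.1 or Theorem 4.2,*

$$\epsilon_N^{\rm cl}(d)+N^{-2}\asymp\epsilon_N(d)+N^{-2}.$$

*Proof.* For an $L$-stable profile, the reaction changes the deviator's cost by $O\big((1+\|w\|)(\|w\|/N+N^{-2})\big)$. For large $N$, this is at most $\mathcal Q_N(w)/4+O(N^{-2})$ in absolute value. By (3.1),

$$\tfrac23\epsilon(u)-O(N^{-2})\le\epsilon^{\rm cl}(u)\le2\epsilon(u)+O(N^{-2}).$$

It remains to make the constructions of Theorem 3.1 stable. In (i), let each agent watch three predecessors and use the two-report rule. With one deviator, every accepted report comes from at least one honest agent. By induction, honest tables contain only true samples.

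In (i), at least two of any three predecessors are honest, so delivery still takes at most $N$ steps. In (ii), at least two of the three crossing agents are honest. The proof of (3.7) for honest agents uses only $|z_j^n|\le N^{-1/3}$, so delivery still fails with probability $O(N^{-6})$. Construction (iii) uses no messages.

Put $\Theta(t)=\max_{j\ne i}\sup_{s\le t}\mathbb E|x_j'(s)-x_j(s)|^2$. In each construction, the deviation changes $z_j^n$ by $O(\Theta(t_n)+\|w\|^2/N^2+N^{-6})$ in mean square. It changes $e_j^n$ by $O(h)$. Hence

$$\Theta(t)\lesssim\|w\|^2/N^2+N^{-6}+\int_0^t\Theta(s)\,ds,$$

and Gronwall's inequality proves stability. ∎

## 5 Examples

All three regimes occur with the same drift and cost. Let $T=1$, $\xi_i\sim\mathcal N(1,1)$ and

$$dx_i=u_i\,dt+\sigma_i\,dW_i,\qquad J_i=\frac12\mathbb E\Big[\int_0^1u_i^2dt+\big(x_i(1)-x^{(N)}(1)\big)^2\Big].$$

**Case $\sigma_i=u_i$.** Here $\dot P_\infty=P_\infty^2/(R+P_\infty)$, $P_\infty(1)=1$ and $K_\infty=-P_\infty$, with $R=1$. One neighbour makes the error arbitrarily small. The same holds for the indefinite weight $R=-1/10$, because $P_\infty$ needs backward time $\log10-0.9>1$ to reach $1/10$.

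**Case $\sigma_i=x_i$.** Here $P_\infty=1$, $K_\infty=\tanh(1-t)-1$, $\phi_\infty=0$ and $\bar x_\infty=\cosh(1-t)/\cosh1$. Thus $b_\infty=e^{t-1}/\cosh1>0$, and (A4) holds. Error $o(1/N)$ is possible exactly when $d/\log N\to\infty$.

**Case $\sigma_i=1$.** Here $P_\infty=-K_\infty=1/(2-t)$. Even when each agent watches 99% of the population, the least error remains of order $1/N$.

## 6 Conclusions

Under our assumptions, the amount of observation needed to improve the rate $1/N$ is determined by the form of the noise. One neighbour suffices for control-dependent noise. The threshold is logarithmic for state-dependent noise under (A4). Additive noise requires almost the whole population.

The signalling constructions rely on exact observations. We have not treated observation noise, vector states, graphs with unbounded out-degree, or the case $b_\infty\equiv0$. For reacting opponents, the lower bounds are proved only for stable profiles.

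## References

[1] M. Aizenman and C. M. Newman, Tree graph inequalities and critical behavior in percolation models, *J. Stat. Phys.* 36 (1984).

[2] S. Aggarwal, M. A. uz Zaman and T. Başar, Linear quadratic mean-field games with communication constraints, arXiv:2203.05686.

[3] P. Benjamin and A. Abate, Networked communication for mean-field games with function approximation and empirical mean-field estimation, arXiv:2408.11607.

[4] J. van den Berg and C. Maes, Disagreement percolation in the study of Markov fields, *Ann. Probab.* 22 (1994).

[5] J.-M. Bismut, An example of interaction between information and control: the transparency of a game, *IEEE Trans. Automat. Control* 18 (1973).

[6] A. Casteigts, M. Raskin, M. Renken and V. Zamaraev, Sharp thresholds in random simple temporal graphs, arXiv:2011.03738.

[7] M. Cirant and D. F. Redaelli, On the unimportance of distant players in sparse stochastic differential network games, arXiv:2604.27157.

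[8] W. Cong and J. Shi, Direct approach of indefinite linear-quadratic mean field games, arXiv:2404.05166.

[9] W. Cong, J. Shi and B. Wang, Linear-quadratic mean field games with common noise: a direct approach, arXiv:2508.07271.

[10] M. Huang, R. P. Malhamé and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle, *Commun. Inf. Syst.* 6 (2006).

[11] M. Huang and X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria, arXiv:2107.09168.

[12] M. Huang and M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, *IEEE Trans. Automat. Control* 65 (2020).

[13] M. Imase and M. Itoh, Design to minimize diameter on building-block network, *IEEE Trans. Comput.* 30 (1981).

[14] D. Lacker and A. Soret, A case study on stochastic games on large graphs in mean field and sparse regimes, arXiv:2005.14102.

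[15] J.-M. Lasry and P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[16] J. Lehec, Representation formula for the entropy and functional inequalities, arXiv:1006.3028.

[17] K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, *Ann. Probab.* 24 (1996).

[18] N. R. Sandell and M. Athans, Solution of some nonclassical LQG stochastic decision problems, *IEEE Trans. Automat. Control* 19 (1974).

[19] B.-C. Wang, H. Zhang, M. Fu and Y. Liang, Decentralized strategies for finite population linear–quadratic–Gaussian games and teams, *Automatica* 148 (2023).

[20] H. S. Witsenhausen, A counterexample in stochastic optimum control, *SIAM J. Control* 6 (1968).
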